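# Few-Shot Learning of Unobserved Features by Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects that have been clustered by their observed features can be used to learn a new feature from a few labeled examples. We ask how much is lost by learning in this way, compared with the best possible learner, when nothing is assumed about the data. For features with $s$ values, matching the best learner from $r$ examples to within a small logarithmic loss $\varepsilon$ takes $\exp(\Theta(s^{r+1}\log s/\varepsilon))$ clusters in the worst case. We then consider the usual rule, which predicts from the examples in the same cluster. On every data set this rule comes within $\varepsilon$ of the best learner with equally many examples, at a sample size bounded independently of the data. The best such bound is a tower of exponentials. If the labels pass through additive noise of capacity $C$, and $C/\varepsilon$ is not an integer, its height is exactly $2\lfloor C/\varepsilon\rfloor$. The fractional part of $C/\varepsilon$ determines the second-order term at the top of the tower.

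**Keywords:** clustering, unobserved features, few-shot learning, channel capacity, regularity lemma

## 1. Introduction

A clustering is usually made before we know what it will be used for. Krupka and Tishby (2008) modeled this situation by fixing the instances and drawing the *features* at random. They measured a clustering by its expected information $I_{un}$ on an unobserved feature. They proved that $I_{un}$ is nearly maximized by *IobMax*, the algorithm that maximizes the average information on the observed features.

Their reason for valuing $I_{un}$ is that it supports learning from few examples. In their illustration, one poisonous chinaberry teaches us to avoid its whole cluster. This shows that an informative clustering makes few-shot learning possible. We study the converse. If new features can be learned from few examples by *some* method, can they be learned equally well by clustering?

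To make the question precise, we draw a new feature, reveal its value on $r$ random instances, and ask for its value on one more. The benchmark is the Bayes predictor, which knows the distribution of features and the identity of every instance. The labels may be corrupted by additive noise with capacity $C$ and dispersion $V$. For exact labels, $C=\log s$ and $V=0$.

We prove three theorems, summarized in Table 1. The first gives the number of clusters needed to replace every instance by its cluster label. The second gives the number needed when the predictor is also told which feature was drawn. For exact labels, this is the quantity that $I_{un}$ measures.

The third theorem is our main result. It concerns rules that use only the examples in the cluster of the test instance. Start with $r$ examples and keep adding more, reclustering as desired. The benchmark improves too, so it is not clear that such a rule catches up within any time independent of the data. We show that it does. Write $C/\varepsilon=J+\varphi$, where $J\ge1$ is an integer and $0<\varphi<1$. The worst-case sample size at which the gap is first at most $\varepsilon$ is

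$$\exp_{2J}\Big(Cr+\big(\Phi^{-1}(\varphi)+o(1)\big)\sqrt{Vr}+O(1)\Big),\qquad r\to\infty. \tag{1}$$

Here $\exp_j$ is the $j$-fold iterated exponential and $\Phi$ is the standard normal distribution function.

| The predictor sees | Resource | Worst-case requirement |
|---|---|---|
| All cluster labels and exact example labels | $k$ clusters | $\log k=\Theta(s^{r+1}\log s/\varepsilon)$ (Theorem 4) |
| The test cluster and the identity of the feature | $k$ clusters | $\log\log k\approx Cr+\Phi^{-1}(1-\varepsilon/C)\sqrt{Vr}$ (Theorem 7) |
| The test cluster and the examples in it | Examples, given to both learners | Equation 1 (Theorem 11) |

Table 1: The cost of coming within $\varepsilon$ of the best learner.

Section 2 treats the number of clusters and Section 3 proves Equation 1. Related work and open questions follow in Sections 4 and 5. The longer proofs are in Appendix A, and Appendix B lists the notation.

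## 2. Few-Shot Information of a Clustering

A *data set* is a finite table together with a distribution $\mathcal D$ on its features. The value of feature $q$ on instance $z\in[m]$ is $x_q[z]\in\mathbb Z_s$, where $s\ge2$. The observed features $q_1,\dots,q_n$ and the new feature $Q$ are drawn independently from $\mathcal D$. Replacing each feature by many copies makes repeated indices unlikely and changes none of the quantities below. Logarithms are natural.

The test instance $Z_0$ and the example instances $Z_1,\dots,Z_r$ are independent and uniform on $[m]$. Their labels are

$$Y_i=x_Q[Z_i]+\xi_i \pmod s,$$

where the $\xi_i$ are independent of everything else and of each other, with a fixed nonuniform distribution $\nu$. The labels are *exact* if $\xi_i=0$. The observed features are always exact. Put

$$W_r=\sum_{i=1}^r\log\big(s\,\nu(\xi_i)\big),\qquad C=\mathbf E W_1=\log s-H(\nu)>0,\qquad V=\operatorname{Var}W_1 .$$

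A predictor outputs a distribution $h$ for $Y_0$. Its *gain* is $\mathbf E\log(s\,h(Y_0))$, the reduction in logarithmic loss relative to a uniform guess. For a clustering $\mathbf t:[m]\to[k]$ we write $T_i=\mathbf t(Z_i)$.

**Definition 1** *The **best gain**, the **gain through** $\mathbf t$, and the **informed gain** of $\mathbf t$ are*

$$\begin{aligned}
G_r&=\log s-H(Y_0\mid Z_0,\dots,Z_r,Y_1,\dots,Y_r),\\
G_r(\mathbf t)&=\log s-H(Y_0\mid T_0,\dots,T_r,Y_1,\dots,Y_r),\\
U(\mathbf t)&=\log s-H(Y_0\mid T_0,Q).
\end{aligned}$$

*The maximum of $U(\mathbf t)$ over clusterings with at most $k$ clusters is denoted by $U_k$.*

All of these lie in $[0,C]$, and $G_r$ is nondecreasing in $r$. Given $(T_0,Q)$, the label $Y_0$ is independent of the examples. Hence any predictor that depends on $Z_0$ only through $T_0$ has gain at most $U(\mathbf t)$. For exact labels,

$$U(\mathbf t)=I_{un}(\mathbf t)+\log s-H(Y_0\mid Q),\qquad I_{un}(\mathbf t)=I(T_0;Y_0\mid Q),$$

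so $U$ is the objective of Krupka and Tishby up to a term that does not depend on $\mathbf t$.

All our upper bounds use the following clustering.

**Definition 2** *The **matching clustering** is $\mathbf t_n(z)=(x_{q_1}[z],\dots,x_{q_n}[z])$. It has at most $s^n$ clusters.*

We need a conditional form of the standard bound for Laplace's add-one rule (see, for example, Mourtada and Gaïffas, 2022).

**Lemma 3** *Let $A$ take at most $k$ values and let $Y\in\mathbb Z_s$. Given $n$ independent copies of $(A,Y)$, predict $h(y\mid a)=(M_{ay}+1)/(M_a+s)$, where $M_{ay}$ and $M_a$ count the occurrences of $(a,y)$ and of $a$. The expected logarithmic loss on a new copy is at most $H(Y\mid A)+k(s-1)/(n+1)$.*

**Proof** A binomial variable $M$ with parameters $(n,p)$ satisfies $\mathbf E[1/(M+1)]\le1/((n+1)p)$. Let $p_y=\Pr(Y=y\mid A=a)$. Given $M_a$, Jensen's inequality bounds the expected excess loss at $a$ by

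$$\log\sum_y p_y^2\,\mathbf E\Big[\frac{M_a+s}{M_{ay}+1}\,\Big|\,M_a\Big]\le\log\frac{M_a+s}{M_a+1}\le\frac{s-1}{M_a+1}.$$

Apply the binomial inequality to $M_a$, multiply by $\Pr(A=a)$, and sum over $a$. ■

**Theorem 4 (Number of Clusters)** *There is an absolute constant $c>0$ such that, for exact labels and all $s\ge2$, $r\ge1$, $k\ge2$,*

$$c\min\Big\{1,\frac{s^{r+1}\log s}{\log k}\Big\}\le\sup_{\text{data sets}}\ \min_{\mathbf t:[m]\to[k]}\big(G_r-G_r(\mathbf t)\big)\le\frac{s^{r+1}\log s}{\log k}.$$

**Proof** Fix $Z_0,\dots,Z_r$. Apply Lemma 3 with $A=(Y_1,\dots,Y_r)$ and $Y=Y_0$, using the observed *features* as the independent copies. The resulting predictor sees each instance only through $\mathbf t_n$. Therefore

$$\mathbf E\,G_r(\mathbf t_n)\ge G_r-\frac{s^r(s-1)}{n+1}. \tag{2}$$

Taking $n=\lfloor\log_s k\rfloor$ gives the upper bound. The lower bound is proved in Appendix A.1. ■

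The predictor in Equation 2 does not know $\mathcal D$. Thus the benchmark can be approached from observed features alone.

We next compare $G_r$ with the informed gain, allowing noise. The following two lemmas, proved in Appendices A.2 and A.3, are also the basis of Section 3. The first splits the best gain in two. When $W_r$ is below a threshold, a clustering accounts for the gain. Otherwise, the gain is accounted for by a learner with more examples.

**Lemma 5 (Simulation)** *For every $\eta>0$ there is $c_0=c_0(s,\eta)$ with the following property. Let $x\in\mathbb R$, $p=\Pr(W_r>x)$ and $n\ge e^{x+c_0}$. For every data set and every $r'\ge0$,*

$$G_r\le(1-p)\,\mathbf E\,U(\mathbf t_n)+p\Big(G_{r'}+\frac{r\log s}{r'+1}\Big)+\eta. \tag{3}$$

*In particular, letting $r'\to\infty$,*

$$G_r\le\mathbf E\,U(\mathbf t_n)+pC+\eta. \tag{4}$$

**Lemma 6 (Independent Blocks)** *Let the instances be all vectors in $\mathbb Z_s^N$ and let the features be their coordinates. Divide the coordinates into $b$ blocks of sizes $N_a$. Let $\mathcal D$ choose block $a$ with probability $w_a$, and then a uniform coordinate in it. For every $\eta>0$ there is $c_1=c_1(s,b,\eta)$ such that, for all $r,k\ge1$,*

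$$G_r\ge C\sum_a w_a\Pr(W_r\ge\log N_a+c_1)-\eta,$$

$$U_k\le\sum_a w_a\min\Big\{C,\frac{\log k}{N_a}\Big\},\qquad G_0\le\frac{s}{\min_aN_a}.$$

**Theorem 7 (Information Threshold)** *For every $\eta\in(0,1]$ there is $c=c(s,\eta)$ such that, for all $r\ge1$ and $k\ge s$,*

$$C\Pr(W_r\ge\log\log k+c)-\eta\le\sup_{\text{data sets}}(G_r-U_k)\le C\Pr(W_r>\log\log k-c)+\eta.$$

**Proof** For the upper bound, use Equation 4 with $x=\log\log k-c$ and $n=\lfloor\log_sk\rfloor\ge\log k/(2\log s)$. For the lower bound, use Lemma 6 with accuracy $\eta/2$ and a single block of size $N=\lceil2\log k/\eta\rceil\le4\log k/\eta$. ■

If $V>0$ and $\log\log k=Cr+(u+o(1))\sqrt{Vr}$, the central limit theorem shows that the worst-case deficit tends to $C(1-\Phi(u))$. For exact labels, it falls from nearly $\log s$ to nearly zero as $\log k$ passes through the order $s^r$.

### 2.1 Toy Examples

Both examples have binary features and exact labels.

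**Example 1** *Take $N$ independent features of equal weight. Slightly more than $\log_2N$ examples identify which one is being shown, after which prediction is perfect. A clustering has $I_{un}\le(\log k)/N$, so it needs $2^{\Omega(N)}$ clusters to compete. This is the source of the two exponentials: $r$ examples distinguish about $2^r$ features, and a single partition has to record their joint values.*

**Example 2** *The clustering that maximizes $I_{un}$ cannot replace $\mathbf t_n$ in Theorem 4. Let the instances be $(y,v)\in\mathbb F_2\times\mathbb F_2^d$ and let $k=2^d$. A feature is $y+a$ with probability $1/5$ and $\langle u,v\rangle+a$ otherwise, with $a$ and $u$ uniform.*

*Call two instances partners if they share $v$. Let cluster $j$ have size $m_j$, and let $f_j$ be the fraction of its members whose partner lies outside it. Set $f_j=2$ if it is empty, and put $F=\sum_jf_j/(2k)$. The information on a balanced bit is at most $\log2$ times its mean squared bias within clusters, where the bias of $X$ is the mean of $(-1)^X$.*

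*Averaged over $u$, the squared bias of $\langle u,v\rangle$ in a nonempty cluster is $(2-f_j)/m_j$. The absolute bias of $y$ is at most $f_j$. Since $\sum_j(m_j-2)_+=\sum_j(2-m_j)_+\le\sum_jf_j$, we have $\sum_jm_jf_j^2\le3\sum_jf_j$. The constant features, with $u=0$, carry no information. Thus*

$$I_{un}/\log2\le\tfrac45(1-F-2^{-d})+\tfrac35F .$$

*Clustering by $v$ is the only partition with $F=0$. It attains this bound, so it is the unique maximizer.*

*When the vectors $v$ of the $r+1$ instances are linearly independent, the labels given these vectors are independent and uniform. Hence the maximizer has $G_r(\mathbf t)\le2^{r+1-d}\log2$, which tends to zero with $d$. By contrast, the two clusters defined by $y$ predict $Y_0+Y_1$ with probability $3/5$. They gain more than $0.02$ from one example.*

## 3. Prediction Within Clusters

The predictor of Theorem 4 combines examples from different clusters. The chinaberry inference uses only examples from the cluster of the test instance. We now analyze rules of this kind.

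**Definition 8** *A **cluster rule** consists of a clustering, with any number of clusters, and a predictor that sees only $T_0$ and those examples $(Z_i,Y_i)$ for which $T_i=T_0$. Both may be chosen with knowledge of the data set and of $r$. The best gain of a cluster rule is denoted by $K_r$.*

*The **matching rule** uses $\mathbf t_{n(r)}$, where $n(r)=\lfloor\frac12\log_sr\rfloor$, and predicts by the add-one frequencies within the cluster. Its gain, averaged over the observed features, is denoted by $\hat K_r$.*

Clearly $\hat K_r\le K_r\le G_r$. The next lemma relates cluster rules to the informed gain.

**Lemma 9** *For every data set and every $r\ge1$,*

$$\hat K_r\ge\mathbf E\,U(\mathbf t_{n(r)})-s/\sqrt r,\qquad K_r\le U_{r+1}+G_0 .$$

**Proof** For the first inequality, fix $Q$ and the observed features, and apply Lemma 3 to the pairs $(T_i,Y_i)$. There are at most $\sqrt r$ clusters.

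For the second, fix a rule and condition on $Z_1,\dots,Z_r$. Merge all clusters that contain no example, obtaining a clustering $\mathbf t'$ with at most $r+1$ clusters. If the cluster of $Z_0$ contains an example, the prediction depends on $Z_0$ only through $\mathbf t'(Z_0)$. Its conditional gain is then at most the divergence from uniform of the law of $Y_0$ given $(\mathbf t'(Z_0),Q)$. Otherwise the prediction is a function of $Z_0$, and its conditional gain is at most the divergence from uniform of the law of $Y_0$ given $Z_0$. These divergences are nonnegative, and their means are $U(\mathbf t')$ and $G_0$. ■

Lemmas 6 and 9 show that for every large $r$, some data set has $G_r-K_r$ close to $C$. So no single sample size is good for all data sets. We can still ask how long a data set can keep the gap open.

**Definition 10** *The **catch-up time** $R(\varepsilon,r)$ is the least $R$ such that every data set satisfies $G_{r'}-K_{r'}\le\varepsilon$ for some integer $r'\in[r,R]$.*

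For $0<\alpha<1$, put $x_r(\alpha)=Cr+\Phi^{-1}(\alpha)\sqrt{Vr}$.

**Theorem 11 (Catch-Up Time)** *Let $C/\varepsilon=J+\varphi$, where $J\ge1$ is an integer, and let $0<\varphi_-<\varphi<\varphi_+<1$. There is a constant $c$, independent of $r$, such that for all sufficiently large $r$,*

$$\exp_{2J}\big(x_r(\varphi_-)-c\big)\le R(\varepsilon,r)\le\exp_{2J}\big(x_r(\varphi_+)+c\big).$$

*The upper bound is achieved by the matching rule.*

**Proof** All $o(1)$ terms refer to $r\to\infty$ and are uniform over data sets. We use two facts. First,

$$\Pr\big(W_r>x_r(\alpha)\big)\le1-\alpha+o(1),\qquad\Pr\big(W_r\ge x_r(\alpha)\big)\ge1-\alpha-o(1). \tag{5}$$

This is the central limit theorem if $V>0$, and follows from $W_r=Cr$ if $V=0$. Second, when $j\ge2$ and $x\to\infty$, multiplying $\exp_j(x)$ by a factor $\Theta(1)$ amounts to changing $x$ by $o(1)$. By induction,

$$a_1=\exp_2(x),\quad a_{l+1}=\exp_2\big(\Theta(a_l)\big)\quad\Longrightarrow\quad a_J=\exp_{2J}\big(x+o(1)\big). \tag{6}$$

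*Upper bound.* Let $\eta=(\varphi_+-\varphi)\varepsilon/(2J)$ and $c'=c_0(s,\eta)+\log(4\log s)$. Define

$$r_0=r,\qquad r_1=\lceil\exp_2(x_r(\varphi_+)+c')\rceil,\qquad r_{l+1}=\lceil\exp_2(2Cr_l)\rceil\quad(1\le l<J).$$

By Equation 6, $r_J$ is within the claimed bound. Suppose that $G_{r_l}-\hat K_{r_l}>\varepsilon$ for all $0\le l\le J$. Lemma 9 then gives

$$0\le\mathbf E\,U(\mathbf t_{n(r_l)})\le G_{r_l}-\varepsilon+o(1). \tag{7}$$

For $1\le l<J$, apply Equation 4 to $r_l$ examples, with $x=3Cr_l/2$ and $n=n(r_{l+1})$. The condition on $n$ holds for large $r$, and $p=o(1)$ by Chebyshev's inequality. With Equation 7, this yields $G_{r_l}\le G_{r_{l+1}}-\varepsilon+\eta+o(1)$. Since $G_{r_J}\le C=(J+\varphi)\varepsilon$,

$$G_{r_1}\le(1+\varphi)\varepsilon+(J-1)\eta+o(1).$$

Now apply Equation 3 with $x=x_r(\varphi_+)$, $n=n(r_1)$ and $r'=r_1$. The choice of $c'$ ensures $n\ge e^{x+c_0}$. By Equations 5 and 7,

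$$G_r\le G_{r_1}-(1-p)\varepsilon+\eta+o(1)\le(1+\varphi-\varphi_+)\varepsilon+J\eta+o(1)=\varepsilon-J\eta+o(1).$$

This contradicts Equation 7 for $l=0$.

*Lower bound.* Let $\zeta=(\varphi-\varphi_-)\varepsilon/(J+1)$ and $\eta=\zeta/3$. Use Lemma 6 with blocks $0,\dots,J$ and weights given by

$$Cw_0=\varphi\varepsilon-J\zeta,\qquad Cw_1=\dots=Cw_J=\varepsilon+\zeta .$$

These weights are positive and sum to one. Define the block sizes recursively by

$$y_0=Cr/2,\qquad y_1=x_r(\varphi_-),\qquad y_{a+1}=C\rho_a/2\quad(1\le a<J),$$

$$N_a=\lfloor e^{y_a-c_1}\rfloor,\qquad\rho_a=\lfloor e^{\eta N_a}\rfloor .$$

For large $r$ the three sequences are increasing, $r<\rho_0$, and $y_1\le C\rho_0/2$. By Equation 6, $\rho_J=\exp_{2J}(x_r(\varphi_-)-O(1))$. It remains to show that the gap exceeds $\varepsilon$ whenever $r\le r'<\rho_J$.

If $r'<\rho_a$, then $\log(r'+1)\le\eta N_j$ for every $j\ge a$. Lemmas 6 and 9 give

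$$K_{r'}\le C\sum_{j<a}w_j+\eta+o(1). \tag{8}$$

Suppose first that $\rho_{a-1}\le r'<\rho_a$, where $1\le a\le J$. Then $y_j\le Cr'/2$ for all $j\le a$. Lemma 6 and Chebyshev's inequality give $G_{r'}\ge C\sum_{j\le a}w_j-\eta-o(1)$, uniformly in $r'$. By Equation 8, the gap is at least $\varepsilon+\zeta-2\eta-o(1)>\varepsilon$.

Suppose next that $r\le r'<\rho_0$. By monotonicity, Lemma 6 and Equation 5,

$$G_{r'}\ge G_r\ge Cw_0+(1-\varphi_-)Cw_1-\eta-o(1)\ge\varepsilon+\zeta-\eta-o(1).$$

Equation 8 with $a=0$ gives the same bound on the gap. ■

For example, take exact binary labels and a tolerance of $0.3$ bits. Then $J=3$, and the catch-up time is $\exp_6(r\log2+O(1))$.

### 3.1 Catch-Up Time of *IobMax*

For exact labels, the upper bound also holds for *IobMax* with $k=\lfloor\sqrt r\rfloor$ clusters, followed by add-one prediction within clusters. Theorem 6 of Krupka and Tishby (2008) states that the $I_{un}$ of *IobMax* converges in probability to the optimum as $n\to\infty$, at a rate depending only on $k$ and $s$. With enough observed features, Lemma 3 therefore gives a gain of at least $U_k-o(1)\ge\mathbf E\,U(\mathbf t_{n(r)})-o(1)$. This is the only property of $\hat K_r$ used in the proof. So *IobMax* attains Equation 1 for prediction within clusters, although Example 2 shows that it can fail for prediction across clusters.

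## 4. Related Work

The model and the motivating example are due to Krupka and Tishby (2008). Their guarantees compare a clustering with other clusterings. Learning curves for a target drawn from a prior were studied by Haussler et al. (1994), and learning the prior from related tasks by Baxter (1997). We know of no earlier determination of the quantities in Table 1.

The closest mathematical results concern graph regularity. For one example and binary features, the best predictor is determined by the row means and the inner products of rows. Approximating these inner products by a step function is closely related to the weak regularity lemma (Frieze and Kannan, 1999; Lovász and Szegedy, 2007), for which exponentially many parts are necessary (Conlon and Fox, 2012). Theorem 4 gives matching bounds for logarithmic loss, for every number of examples and every alphabet. Partitioning by randomly chosen columns is a known way to obtain regularity (Ishigami, 2006).

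The upper bound in Theorem 11 is an increment argument of the kind used for Szemerédi's lemma, whose entropy version is due to Tao (2006). Gowers (1997) showed that this lemma requires a tower. Fox and Lovász (2017) found the height for one version of it, and Fox and Pham (2021) did so for an arithmetic application. Those heights are determined up to constant factors. Our extremal data sets are much simpler than theirs, which lets us find both the exact height and the top.

The truncation and variance estimate in Lemma 5 comes from channel resolvability (Han and Verdú, 1993; Hayashi, 2006). Lemma 6 uses the threshold decoder of Shannon (1957). The term $\sqrt{Vr}$ is familiar from channel coding (Polyanskiy et al., 2010), and doubly exponential growth at the rate of capacity also occurs in identification codes (Ahlswede and Dueck, 1989).

## 5. Discussion

Whatever can be learned about random features from few examples can also be learned by clustering, at a cost independent of the number of instances and features. In the worst case, the cost is doubly exponential in the information the examples carry. While a cluster rule pays this cost, the best learner can move on to a larger family of features. Each such move uses up $\varepsilon$ of the total available gain $C$, which explains the height $2\lfloor C/\varepsilon\rfloor$.

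Krupka and Tishby suggest using several clusterings, or a vector of binary attributes, in place of a single partition. Any fixed description of an instance by $B$ bits is a clustering with $2^B$ clusters. By Theorem 4, such descriptions need $B=\Omega(s^{r+1}\log s/\varepsilon)$ in the worst case, for small $\varepsilon$. Simply storing randomly observed features is therefore optimal up to a constant factor.

### 5.1 Further Research

When $C/\varepsilon$ is an integer $J\geq2$, monotonicity in $\varepsilon$ places the height between $2J-2$ and $2J$, and we have not determined it. The best constant in Theorem 4 is also open. Finally, our lower bounds use many independent features and say nothing about typical data. It would be useful to find a property of the observed table that guarantees a short catch-up time.

## Appendix A. Proofs

### A.1 Proof of the Lower Bound in Theorem 4

We prove the bound even for predictors that know $Z_1,\dots,Z_r$ exactly. Let

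$$N=\big\lceil\max\{100s^{r+1},\,200\log k/\log s\}\big\rceil,$$

and let the instances be all $z\in\mathbb Z_s^N$. If $s\ge4$, the features are the coordinates $z_j$. If $s\le3$, they are the shifted coordinates $z_j+a$, with $a\in\mathbb Z_s$. In both cases $\mathcal D$ is uniform. Fix a clustering $\mathbf t$ with at most $k$ clusters, and let $\pi$ be the uniform distribution on $\mathbb Z_s$.

*The posterior.* Let $S$ be the set of coordinates consistent with the examples, and let $M=|S|$. Each coordinate other than the true one belongs to $S$ independently, with probability $\beta=s^{-r}$ in the first case and $\beta=s^{1-r}$ in the second. Given $M$, the set $S$ is uniform among sets of that size. In the second case, each $j\in S$ has exactly one consistent shift $a_j=Y_1-Z_{1,j}$, and given $S$ these shifts are independent and uniform. In the first case put $a_j=0$.

The best prediction is the empirical distribution $P$ of the $M$ values $Z_{0,j}+a_j$, $j\in S$. Let $P'$ be its conditional expectation given $T_0$ and the examples. By Pinsker's inequality,

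$$G_r-G_r(\mathbf t)\ge\mathbf E\,D(P\|P')\ge\tfrac12\mathbf E\|P-P'\|_1^2. \tag{9}$$

Put $\lambda=N\beta\ge100s$. The mean of $M$ lies in $[\lambda,\lambda+1]$ and its variance is at most $\lambda$. By Chebyshev's inequality, $3\lambda/4\le M\le4\lambda/3$ with probability at least $0.9$. Condition on a value of $M$ in this range. In the first case we then have $M\le N/3$.

*The best prediction is far from uniform.* Berend and Kontorovich (2013) show that a binomial variable with parameters $M\ge2$ and $p\in[1/M,1-1/M]$ has mean absolute deviation at least $\sqrt{Mp(1-p)/2}$. Taking $p=1/s$ gives

$$\mathbf E\|P-\pi\|_1\ge\sqrt{\frac{s-1}{2M}}. \tag{10}$$

*The clustered prediction is closer to uniform.* Let $\psi(u)=u\log u-u+1$. The ratio

$$\frac{\psi(u)}{(u-1)^2}=\int_0^1\frac{1-v}{1+v(u-1)}\,dv$$

is decreasing in $u$, and $\psi(s)=\int_1^s\log u\,du\ge(s-1)(\log s)/2$. Hence every distribution $p$ on $\mathbb Z_s$ satisfies

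$$D(p\|\pi)=\frac1s\sum_y\psi(sp_y)\ge\frac{\log s}{2}\|p-\pi\|_2^2 .$$

Let $e_j$ be the law of $Z_{0,j}$ given $T_0$, minus $\pi$. The coordinates are independent, so $\sum_jI(T_0;Z_{0,j})\le\log k$. Therefore

$$\frac1N\sum_j\mathbf E\|e_j\|_2^2\le\frac{2\log k}{N\log s}\le\frac1{100}.$$

The vector $P'-\pi$ is the average over $j\in S$ of $e_j$ shifted by $a_j$. In $\mathbf E\|P'-\pi\|_2^2$, the diagonal terms contribute at most $1/(100M)$. In the second case the cross terms vanish, because the shifts are independent and uniform. In the first case they contribute

$$\frac{M-1}{MN(N-1)}\sum_{j\ne l}\mathbf E\langle e_j,e_l\rangle\le\mathbf E\Big\|\frac1N\sum_je_j\Big\|_2^2\le\frac{s-1}{sN}.$$

The last step is Jensen's inequality, applied to the empirical distribution of all $N$ coordinates. In both cases,

$$\mathbf E\|P'-\pi\|_1\le\sqrt{s\,\mathbf E\|P'-\pi\|_2^2}\le\sqrt{\frac{s-1}{M}\Big(\frac1{50}+\frac13\Big)}. \tag{11}$$

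Equations 10 and 11 give $\mathbf E\|P-P'\|_1\ge0.1\sqrt{(s-1)/M}$. Remove the conditioning on $M$, and use Equation 9 and $\lambda\le3Ns^{-r}$:

$$G_r-G_r(\mathbf t)\ge\frac{s-1}{300\lambda}\ge\frac{s^r(s-1)}{900N}.$$

The choice of $N$ completes the proof. ■

### A.2 Proof of Lemma 5

The event $B=\{W_r>x\}$ depends only on $\xi_1,\dots,\xi_r$. Conditioning on it or on its complement leaves the law of $(Q,Z_0,\dots,Z_r,\xi_0)$ unchanged. Let $G'$ and $G''$ be the best gains conditional on $B$ and on $B^c$. Revealing whether $B$ occurred cannot hurt, so

$$G_r\le pG'+(1-p)G'', \tag{12}$$

where a term of probability zero is omitted.

*The gain on $B$.* Let $(\mathbf Z,\mathbf Y)$ be the $r$ examples, conditioned on $B$. Let $(\mathbf Z',\mathbf Y')$ be $r'+1$ fresh examples of the same feature, with ordinary noise. By the chain rule,

$$H(\mathbf Y'\mid\mathbf Z')=\sum_{i=0}^{r'}(\log s-G_i)\ge(r'+1)(\log s-G_{r'}).$$

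Since $\mathbf Z$ is independent of $(\mathbf Z',\mathbf Y')$, we also have

$$H(\mathbf Y'\mid\mathbf Z')\le H(\mathbf Y)+H(\mathbf Y'\mid\mathbf Z',\mathbf Z,\mathbf Y)\le r\log s+(r'+1)(\log s-G').$$

Hence

$$G'\le G_{r'}+\frac{r\log s}{r'+1}. \tag{13}$$

*The gain on $B^c$.* Fix $Z_0,\dots,Z_r$. For a feature $q$, define a measure of mass $1-p$ on $\mathbb Z_s^{r+1}$ by

$$\mu_q(y_0,\mathbf y)=\Pr(Y_0=y_0,\ \mathbf Y=\mathbf y,\ B^c\mid Q=q,Z_0,\dots,Z_r).$$

It depends only on the values $x_q[Z_i]$. On $B^c$ we have $\prod_{i=1}^r\nu(\xi_i)\le s^{-r}e^x$, so $\mu_q\le s^{-r}e^x$ pointwise. Let $\mu=\mathbf E_{q\sim\mathcal D}\,\mu_q$ and $\hat\mu=\frac1n\sum_j\mu_{q_j}$. At each point, the variance of $\hat\mu$ is at most $s^{-r}e^x\mu/n$. The Cauchy–Schwarz inequality over the $s^{r+1}$ points gives

$$\mathbf E\|\hat\mu-\mu\|_1\le\sqrt{se^x/n}\le\sqrt{se^{-c_0}}.$$

Let $h$ and $\hat h$ be the conditional laws of $y_0$ given $\mathbf y$ under $\mu$ and $\hat\mu$, taken to be uniform where undefined. For $0<\theta\le1/2$, write $h_\theta=(1-\theta)h+\theta/s$, and similarly $\hat h_\theta$. Let $\mathcal L(\mu,h)=\sum\mu\log(1/h)$.

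Smoothing raises this loss by at most $2\theta$ and bounds its integrand by $\log(s/\theta)$. Also, $\hat h$ minimizes $\mathcal L(\hat\mu,\cdot)$. With $\Delta=\|\hat\mu-\mu\|_1\log(s/\theta)$, we obtain

$$\mathcal L(\mu,\hat h_\theta)\le\mathcal L(\hat\mu,\hat h)+2\theta+\Delta\le\mathcal L(\hat\mu,h_\theta)+2\theta+\Delta\le\mathcal L(\mu,h)+4\theta+2\Delta .$$

Now average over the instances. The mean of $\mathcal L(\mu,h)$ is $(1-p)(\log s-G'')$. The predictor $\hat h_\theta$ sees $Z_0$ only through $\mathbf t_n(Z_0)$, so the mean of $\mathcal L(\mu,\hat h_\theta)$ is at least $(1-p)(\log s-U(\mathbf t_n))$. Averaging over the observed features gives

$$(1-p)G''\le(1-p)\,\mathbf E\,U(\mathbf t_n)+4\theta+2\sqrt{se^{-c_0}}\log(s/\theta). \tag{14}$$

Choose $\theta$, and then $c_0$, so that the last two terms sum to at most $\eta$. Equations 12–14 prove the lemma. ■

### A.3 Proof of Lemma 6

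*The best gain.* For each coordinate $j$, let $\ell_j=\prod_{i=1}^r s\,\nu(Y_i-Z_{i,j})$. Say that a coordinate $j$ in block $a$ *passes* if $\ell_j\ge e^{c_1}N_a$. Given $Q$, every $j\ne Q$ has $\mathbf E\ell_j=1$, because its values are uniform and independent of the labels. By Markov's inequality and a union bound, some wrong coordinate passes with probability at most $\delta=be^{-c_1}$. For the true coordinate, $\log\ell_Q=W_r$, which is independent of $Q$.

If exactly one coordinate $j$ passes, predict $(1-\theta)\nu(\cdot-Z_{0,j})+\theta/s$, where $0<\theta\le1/2$. Otherwise predict uniformly. This decision is independent of $(Z_0,\xi_0)$. The conditional gain is at least $C-2\theta$ if $Q$ alone passes, is zero if nothing passes, and is always at least $\log\theta$. Thus

$$G_r\ge C\sum_aw_a\Pr(W_r\ge\log N_a+c_1)-2\theta-\delta\log(s/\theta).$$

Choose $\theta$, and then $c_1$, so that the error is at most $\eta$.

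*The informed gain.* Every feature is uniform, so $U(\mathbf t)=\sum_j\mathcal D(j)\,I(T_0;Z_{0,j}+\xi_0)$. By data processing, each mutual information is at most $\min\{C,I(T_0;Z_{0,j})\}$. By independence of the coordinates, the terms $I(T_0;Z_{0,j})$ in any block sum to at most $\log k$. This gives the bound on $U_k$.

*The gain without examples.* Given $Z_0$, the law of $Y_0$ is $\sum_j\mathcal D(j)\,\nu(\cdot-Z_{0,j})$. The distributions $\nu(\cdot-Z_{0,j})$ are independent and have uniform mean. Bounding the divergence by the $\chi^2$ divergence gives

$$G_0\le\sum_j\mathcal D(j)^2\Big(s\sum_y\nu(y)^2-1\Big)\le s\max_j\mathcal D(j)\le\frac{s}{\min_aN_a}.\qquad■$$

## Appendix B. Notation Table

| Notation | Short description |
|---|---|
| $s,\ k,\ n,\ r$ | Numbers of feature values, clusters, observed features and examples |
| $Q,\ Z_i,\ T_i,\ Y_i$ | New feature, instance, cluster and label ($i=0$ is the test) |
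| $\nu,\ C,\ V$ | Noise distribution, its capacity and its dispersion |
| $W_r$ | Log-likelihood ratio with mean $Cr$ and variance $Vr$ |
| $G_r,\ G_r(\mathbf t)$ | Best gain and gain through $\mathbf t$ (Definition 1) |
| $U(\mathbf t),\ U_k$ | Informed gain and its maximum (Definition 1) |
| $\mathbf t_n$ | Matching clustering (Definition 2) |
| $K_r,\ \hat K_r$ | Gains of the best cluster rule and the matching rule (Definition 8) |
| $R(\varepsilon,r)$ | Catch-up time (Definition 10) |
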